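# When Connections Are Scarce: The Worst-Case Price of an Outdegree Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

An index classifies an instance by letting each active feature cast nonnegative weighted votes for a few classes. Its speed comes from a cap on the *outdegree*, the number of classes to which a feature may connect. We determine, up to absolute constants, how much accuracy such a cap can cost. If instances have at most $l\ge2$ active features and the cap is lowered from $D$ to $d$, the worst-case fraction of the best accuracy that survives is $\Theta\big((d/D)\,l^{-1/(d+1)}\big)$. As $d$ grows, we determine this fraction to within a factor $1+o(1)$, uniformly in $l$ and $D$. A randomized pruning method that reads no labels attains these bounds. The matching examples have Boolean features, are separable with an inverse-polynomial margin, and defeat every index of outdegree $d$, however it is trained. Variants with much smaller margins also defeat negative weights and nonlinear scoring of a class's connected features. For nonnegative indices, we obtain tight orders for recall at rank $k\le l$ and for mean reciprocal rank as well.

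**Keywords:** index learning, many-class learning, sparsity, pruning, lower bounds

## 1. Introduction

A system that chooses among thousands of classes cannot afford to examine all of them on every instance. Madani, Connor, and Greiner (2009) address this problem with an *index*, a sparse weighted graph from features to classes. If each feature connects to at most $d$ classes, an instance with $l$ active features touches at most $dl$ edges. Their approach rests on the conjecture that, in many practical problems, a small $d$ is enough. They support it with experiments in which the cap is varied or removed, and they suggest studying it theoretically.

How much can the cap cost? Suppose some index with $D$ connections per feature performs well, but we can afford only $d$. One might hope to keep a $d/D$ share of the accuracy by serving a $d/D$ share of the classes, and to do better still by retraining. However, a class may need the cooperation of many features, and each of these has other classes competing for its budget.

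We show that this coordination problem costs a further factor of order $l^{1/(d+1)}$ in the worst case, and never more. For example, going from two connections per feature to one can reduce the best accuracy from 1 to order $1/\sqrt l$. Going from three to two can reduce it to order $l^{-1/3}$. The extra factor is bounded precisely when $d=\Omega(\log l)$. Neither the number of classes nor the size of the vocabulary enters these bounds.

Our contributions are:

- A pruning method with a guarantee for every nonnegative index and every sample, with no margin assumption.
- Examples showing that no learning algorithm, regardless of running time, can improve this guarantee by more than an absolute constant factor. This holds for accuracy, recall at $k\le l$, and mean reciprocal rank. For accuracy, the factor tends to 1 as $d$ grows.
- An extension of the accuracy examples, at smaller margins, to systems in which each class applies an arbitrary function to the active features connected to it.

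Section 2 reviews related work, and Section 3 gives the setting and the theorems. Section 4 develops the pruning method, Section 5 constructs the examples, and Section 6 concludes. The appendices contain binomial estimates and the extension to arbitrary scoring.

## 2. Related Work

Related work falls into three groups: index learning, sparse linear prediction, and randomized rounding.

Madani et al. (2007) learned unweighted indices that shortlist classes for a second stage. Madani et al. (2009) and Madani and Huang (2008) learn weighted indices that rank the classes directly. The 2009 paper proves that finding the most accurate index under an outdegree cap is NP-hard. Our question concerns how good that best index is. We know of no earlier tight bound on this quantity.

Many-class systems often discard small weights after training (e.g., Babbar and Schölkopf, 2017; Evron et al., 2018). Shalev-Shwartz et al. (2010) give upper and lower bounds on the tradeoff between sparsity and loss, and Shalev-Shwartz et al. (2011) limit the number of features that a multiclass predictor uses. Those guarantees concern convex losses and depend on a norm of the reference predictor. Ours concern ranks and a separate budget for each feature, and involve no norm. Daniely et al. (2012) compare the approximation errors of multiclass architectures such as one-versus-rest and trees. We make a comparison of that kind between outdegrees.

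The exponent $1/(d+1)$ is familiar from packing programs with 0/1 constraints of capacity $d$ (Srinivasan, 1999; Chekuri and Khanna, 2004). One of our two pruning procedures is randomized rounding with alteration (see Bansal et al., 2012). The packing results do not give our theorems. Selecting whole classes imposes a constraint for every feature in the vocabulary, whereas our guarantee depends only on $l$. In the other direction, an index may keep part of a class, change weights, and add new edges, and our examples must rule out all of these.

Our other procedure uses the standard encoding of a decision list (Rivest, 1987) by geometrically decreasing weights. The examples borrow the idea of additive secret sharing. The use of a random scale in Appendix B is inspired by gap constructions for ordering problems (Guruswami et al., 2011).

## 3. Indices and Outdegree Budgets

We first recall the model of Madani et al. (2009), and then define the quantity that we study.

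### 3.1 Index Definition and Use

An instance $x$ has a nonnegative vector of feature values $\mathbf v_x$ and one true class $c_x$. A feature is *active* if its value is positive. A *sample* is a finite multiset of instances.

An *index* is a nonnegative matrix $\mathbf W=(w_{f,c})$. Feature $f$ is *connected* to class $c$ if $w_{f,c}>0$. The index has *outdegree $d$* if every feature is connected to at most $d$ classes. On instance $x$, class $c$ receives the score
$$s_c=\sum_f w_{f,c}\,\mathbf v_x[f].$$
Classes with positive score are retrieved and sorted by decreasing score. Ties are broken by an arbitrary fixed order on the classes, and unretrieved classes have rank $\infty$. We write $k_x$ for the rank of $c_x$. The *margin* on $x$ is $s_{c_x}-\max_{c\ne c_x}s_c$.

The classifier learned by the Feature-Focus algorithm of Madani et al. is an index of outdegree $d_{max}$ in this sense, once its feature ratings are absorbed into the weights.

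### 3.2 Evaluating a Budget

A *reward* is a nonincreasing function $\phi$ of the rank, with $\phi(1)=1$ and $\phi(\infty)=0$. Let $R_\phi$ be the sample average of $\phi(k_x)$. Taking $\phi(j)=[j\le k]$ gives recall at $k$, denoted $R_k$, so that $R_1$ is accuracy. Taking $\phi(j)=1/j$ gives the mean reciprocal rank, MRR, whose reciprocal is the harmonic rank.

Let $\mathrm{OPT}_d(S)$ be the largest value of $R_\phi$ that an index of outdegree $d$ attains on $S$. The *retention* is
$$\rho_\phi(l,D,d)=\inf_S\frac{\mathrm{OPT}_d(S)}{\mathrm{OPT}_D(S)}.$$
The infimum is over samples with at most $l$ active features per instance and $\mathrm{OPT}_D(S)>0$.

Throughout, $l\ge2$, $1\le d<D$, and $r=d+1$. For $X\sim\mathrm{Bin}(D,p)$, put
$$T(p)=P(X\ge r),\qquad \mu(p)=E\big[X\,[X\ge r]\big]=Dp\,P(\mathrm{Bin}(D-1,p)\ge d).$$
Define $p^*$ by
$$l\,T(p^*)=1.$$
Thus, if classes are sampled at rate $p^*$, then among $l$ features with $D$ connections each, one feature on average exceeds its budget. When $D=d+1$, we have $p^*=l^{-1/(d+1)}$.

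### 3.3 The Price of a Budget

**Theorem 1** *The following hold for all $l\ge2$ and $1\le d<D$, with absolute implied constants.*

*(a) For $1\le k\le l$,*
$$\rho_{R_k}=\Theta\Big(\frac dD\Big(\frac kl\Big)^{1/(d+1)}\Big).$$

*(b) For mean reciprocal rank,*
$$\rho_{\rm MRR}=\Theta\Big(\frac dD\Big(\frac{\ln l}l\Big)^{1/(d+1)}\Big).$$

*(c) For accuracy,*
$$\big|\ln(\rho_{R_1}/p^*)\big|=O\big(\ln r/\sqrt r\big).$$

*Each upper bound is witnessed by a Boolean sample on which an index of outdegree $D$, with row sums at most 1, has margin at least $1/(l^3D^2)$ on every instance.*

The loss in accuracy is not caused by linear scoring. A *generalized index of outdegree $d$* connects each feature to at most $d$ classes. Each class computes its score by an arbitrary real function of the set of active features connected to it. All classes are then ranked by score, with a fixed tie order. On Boolean instances this covers negative weights, class biases, the maximum rule, and a separate nonlinear model for each class. It does not cover a second stage that rereads the whole instance.

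**Theorem 2** *For all $l\ge2$ and $1\le d<D$, there is a Boolean sample with at most $l$ active features per instance on which an index of outdegree $D$ has accuracy 1, while every generalized index of outdegree $d$ has accuracy at most*
$$p^*\exp\big(O(\ln r/\sqrt r)\big)=O\big((d/D)\,l^{-1/(d+1)}\big).$$

We claim no polynomial margin in Theorem 2. Its proof is in Appendix B. Both theorems use the following estimates, proved in Appendix A.

**Lemma 3** *For $0<p\le q\le r/D$:*

*(i) $\frac12(pD/r)^r\le T(p)\le\min\{pD/r,\ (epD/r)^r\}$.*

*(ii) $\mu(p)\le\min\{2rT(p),\ r(epD/r)^r\}$.*

*(iii) $T(q)/T(p)\ge\max\{(q/p)^2/15,\ (q/p)^{\sqrt r/7}\}$.*

In particular $T(r/D)\ge1/2$, so $p^*\le r/D$.

## 4. Pruning an Index

We are given an index $\mathbf W$ of outdegree $D$. Our method makes a random choice between the two procedures of Figure 1, each of which returns an index of outdegree $d$.

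```
Algorithm SampleClasses(W, p)
  1. Mark each class independently with probability p.
  2. Delete all edges to unmarked classes.
  3. If a feature still has more than d edges, delete all of them.

Algorithm RandomVote(W)
  1. Pad each feature's list of classes with blanks to length D.
  2. Each feature independently picks a uniform entry of its list.
  3. Put the features in a uniformly random order.
  4. Connect the j-th feature only to the class it picked (if any),
     with weight Λ^(-j).
```

Figure 1: The two pruning procedures.

We take $\Lambda$ larger than $l$ times the ratio of the largest to the smallest positive feature value in the sample. Each active vote in RandomVote then outweighs all later active votes together. Classes are therefore ranked by their earliest active voter.

### 4.1 Why Two Procedures?

**Case 1.** Two active features each give weight 2 to the true class, and weight 3 to $d$ classes of their own. The true class wins, but keeping each feature's $d$ heaviest edges removes it entirely. SampleClasses lets the features agree on which classes to keep.

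**Case 2.** Let $d=1$ and $D=2$, and connect each of $l$ active features to the true class and to one class of its own. SampleClasses preserves all edges to the true class with probability only $p(1-p)^l\le1/l$. RandomVote ranks the true class first with probability $1/2$.

A true class with many edges is thus hard to preserve but easy to guess. The next lemma measures both effects with one parameter.

**Lemma 4** *Fix an instance $x$ on which $t\ge1$ active features are connected to $c_x$ in $\mathbf W$, and let $\theta=t/(lD)$.*

*(i) With probability at least $p-\theta l\mu(p)$, SampleClasses does not increase $k_x$.*

*(ii) Under RandomVote, $P(k_x=1)\ge\theta$, and $P(k_x\le k)\ge k\theta/(1+k\theta)$ for $1\le k\le l$.*

**Proof** Suppose that $c_x$ is marked and that none of its $t$ features is cleared in step 3. Then its score is unchanged, and no other score has increased. By a union bound, this has probability at least
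$$p\big(1-t\,P(\mathrm{Bin}(D-1,p)\ge d)\big)=p-\theta l\mu(p).$$

For (ii), pad the active features to $l$ with dummies that never vote, placed at random in the order. Let $Z$ count the votes for $c_x$ among the first $k$ of these $l$ features. If $Z\ge1$, then $k_x\le k$. We have $EZ=k\theta$, which settles $k=1$. Also,
$$E[Z(Z-1)]=\frac{k(k-1)\,t(t-1)}{l(l-1)D^2}\le(k\theta)^2.$$
Hence $P(Z\ge1)\ge(EZ)^2/E[Z^2]\ge k\theta/(1+k\theta)$. ■

### 4.2 Mixing the Procedures

**Proposition 5** *For every $p\in(0,1]$,*
$$\rho_{R_1}\ge\frac p{1+l\mu(p)}.\tag{1}$$
*Moreover, all the lower bounds of Theorem 1 hold.*

**Proof** It suffices that each instance retain the stated fraction of its reward in expectation. Some outcome of the pruning then retains that fraction of the total.

Run RandomVote with probability $l\mu(p)/(1+l\mu(p))$, and SampleClasses otherwise. By Lemma 4, a correctly classified instance stays correct with probability at least
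$$\frac{(p-\theta l\mu(p))+l\mu(p)\,\theta}{1+l\mu(p)}.$$
The terms in $\theta$ cancel, which proves (1).

For part (c), choose $p$ with $lT(p)=r^{-2}$. Lemma 3 gives $l\mu(p)\le2/r$ and $p\ge p^*r^{-14/\sqrt r}$. Now apply (1).

For parts (a) and (b), choose between the procedures with a fair coin. Given a parameter $1\le a\le l$, set
$$p=\frac r{4D}\Big(\frac al\Big)^{1/r},\qquad\theta_0=\frac p{2a}.$$
By Lemma 3(ii), $l\mu(p)\le r(e/4)^ra\le a$. If $\theta\le\theta_0$, SampleClasses therefore preserves or improves the rank with probability at least $p/2$. It remains to treat $\theta>\theta_0$, for which we use RandomVote.

For $R_k$, take $a=k$. RandomVote has $P(k_x\le k)\ge(p/2)/(1+p/2)\ge p/3$. Hence $\rho_{R_k}\ge p/6$.

For MRR, let $k_0=\lfloor l^{1/r}\rfloor$ and $a=\sum_{k\le k_0}1/k$. Then $a\ge\max\{1,(\ln l)/r\}$ and $\theta_0\le1/(8k_0)$. Under RandomVote,
$$E\frac1{k_x}\ge\sum_{k\le k_0}\frac{P(k_x\le k)}{k(k+1)}\ge\frac89\,\theta_0\sum_{k\le k_0}\frac1{k+1}\ge\frac49\,\theta_0a=\frac{2p}9.$$
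The original reward is at most 1, so $\rho_{\rm MRR}\ge p/9$. Since $r^{1/r}$ is bounded, this has the required order. ■

## 5. Samples That Need Their Connections

In our samples the true class wins by one point, and the score of each class is split into random shares among several features. The proof has two steps. Classes that are likely to miss many shares earn little reward in total, and the budget forces most classes to be of this kind.

### 5.1 The Construction

The parameters are integers $g\ge1$, $n\ge0$ and $N\ge1$, with $n+2g\le l$. There are $K=gD$ classes, divided into $g$ blocks of size $D$. Let $M=(n+2)N$.

A feature is a pair $(i,z)$, where $i$ is a *slot* and $z$ is a nonnegative integer vector indexed by the classes. The feature *holds* $c$ if $z[c]>0$. An instance has one active feature, with value 1, in each of the following slots.

- Each block has an *opening* slot, whose feature holds the classes of that block.
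- There are $n$ *random* slots. Each independently draws $D$ classes uniformly with replacement, and its feature holds the classes drawn.
- Each block has a *closing* slot, whose feature holds the classes of that block.

Opening and random slots are called *free*. The positive entries of their features are independent and uniform on $\{1,\dots,N\}$. Let $\omega$ denote the tuple of free features, and let $\Sigma_c$ be the sum of their entries for class $c$.

In the *null instance* $x^0(\omega)$, the closing entry for each class $c$ is $M-\Sigma_c$, which is positive. The instance $x^c(\omega)$ is the same, except that the closing entry for $c$ is larger by 1. Its true class is $c$. The sample is the distribution of $x^c(\omega)$, with $c$ uniform and independent of $\omega$. This distribution has finite support and rational probabilities, so a finite multiset realizes it. Null instances serve only in the analysis.

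The *reference index* gives feature $(i,z)$ the weight vector $z$. It has outdegree $D$. It scores the true class $M+1$ and every other class $M$. After division by $DM$, its row sums are at most 1 and its margin is
$$\frac1{DM}\ge\frac1{DlN}.\tag{2}$$

### 5.2 Classes That Miss Their Shares

Fix any index of outdegree $d$. From now on, connections and ranks refer to this index. A feature *drops* $c$ if it holds $c$ but is not connected to $c$. We use the following quantities.

- $\pi_c$ is the probability that the opening feature of $c$'s block is connected to $c$.
- $m_c$ is the expected number of random slots whose feature drops $c$.
- $G_c(\omega)$ is the reward earned on $x^c(\omega)$.
- $Q_c(\omega)=\phi(\max\{1,j-d\})$, where $j$ is the rank of $c$ on $x^0(\omega)$.

At most $ld$ classes are retrieved on the null instance, and their ranks are distinct. So for every $\omega$,
$$\sum_cQ_c(\omega)\le h,\qquad\text{where }h=d+\sum_{j\le ld}\phi(j)\ge r.\tag{3}$$

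**Lemma 6** *For every class $c$,*
$$EG_c\le5\,EQ_c+2\pi_ce^{-m_c/8}+l/N.$$

**Proof** We omit the subscript $c$. For a free slot $i$, let $I_i$ indicate that its feature drops $c$. Let $\tau_i$ be the map on $\omega$ that increases this feature's entry for $c$ by 1, with $N$ wrapping around to 1. If the feature does not hold $c$, then $\tau_i$ does nothing. The map preserves the distribution of $\omega$, and it wraps with probability at most $1/N$. Put $I_i'(\omega)=I_i(\tau_i\omega)$.

Suppose that $I'_i(\omega)=1$ and there is no wrap. The instances $x^c(\tau_i\omega)$ and $x^0(\omega)$ have the same closing features, so they differ only in slot $i$. Pass from the first to the second by removing one feature and adding another. The removed feature is not connected to $c$, so the score of $c$ does not fall. The added feature raises at most $d$ scores, so the rank of $c$ increases by at most $d$. Therefore, unless there is a wrap,
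$$G(\tau_i\omega)\,I_i'(\omega)\le Q(\omega)\,I'_i(\omega).\tag{4}$$

Let $A$ indicate that the opening feature of $c$'s block is connected to $c$. Applying (4) to that slot gives
$$E[G(1-A)]\le EQ+1/N.\tag{5}$$

If $m<2$, then $E[GA]\le\pi\le2\pi e^{-m/8}$, and we are done. Assume that $m\ge2$. Let $Y=\sum_iI_i$ and $Y'=\sum_iI'_i$, summing over the random slots. Each is a sum of independent indicators, has mean $m$, and is independent of $A$. The maps $\tau_i$ of the random slots leave $A$ unchanged, so (4) gives
$$E[GAY]\le E[QAY']+n/N.$$

Since $0\le Q\le1$, we have $QY'\le2mQ+(Y'-2m)_+$. Moreover,
$$E(Y'-2m)_+\le E\,2^{Y'-2m}\le(e/4)^m\le e^{-m/8}.$$
The Chernoff bound gives $P(Y<m/2)\le e^{-m/8}$. Combining these,
$$E[GA]\le\frac2mE[GAY]+\pi P(Y<m/2)\le4\,EQ+2\pi e^{-m/8}+n/N.$$
Adding (5) completes the proof. ■

### 5.3 Few Classes Can Keep Their Shares

**Lemma 7** *Let $h\ge r$ and $\lambda=4000r^2h$, and suppose that $lT(p)=\lambda$ for some $p\le r/D$. Set*
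$$g=\lceil rh/(pD)\rceil,\qquad n=l-2g,\qquad b_0=pK.$$
*Then $n\ge l/2$ and $b_0\ge rh$. For every $N$, and every way of connecting each feature to at most $d$ classes, there is a set $B_0$ of at most $b_0$ classes with*
$$\sum_{c\notin B_0}2\pi_ce^{-m_c/8}\le b_0/r.$$

**Proof** Lemma 3(i) gives $pD\ge r\lambda/l$. Since $l\ge\lambda$, it follows that $g\le hl/\lambda+1\le l/4$, so $n\ge l/2$. Since $pD\le r$, we also have
$$r^2\le rh\le b_0\le2rh,\qquad b_0\le gr\le K.$$

Sort the classes by increasing $m_c$. Take an integer $b$ with $b_0\le b\le gr$, and let $B$ consist of the first $b$ classes. With probability $T(b/K)$, at least $r$ of a random slot's draws fall in $B$. Given this, the first $r$ such draws are distinct with probability at least $1-r^2/(2b)\ge1/2$. A feature that holds $r=d+1$ classes of $B$ must drop one of them. Hence
$$\sum_{c\in B}m_c\ge\frac n2\,T(b/K).$$
We have $p\le b/K\le r/D$, so Lemma 3(iii) shows that the $b$-th class satisfies
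$$m_c\ge\frac l{4b}\cdot\frac{T(p)}{15}\Big(\frac b{b_0}\Big)^2=8\alpha b,\qquad\text{where }\alpha=\frac\lambda{480\,b_0^2}.$$
By the sorting, all classes beyond position $gr$ have $m_c\ge8\alpha gr$.

Let $B_0$ be the first $\lfloor b_0\rfloor$ classes. The $g$ opening features have at most $gd$ connections, so $\sum_c\pi_c\le gd$. Thus
$$\sum_{c\notin B_0}2\pi_ce^{-m_c/8}\le2\sum_{b\ge1}e^{-\alpha b}+2gd\,e^{-\alpha gr}\le\frac4\alpha=\frac{1920\,b_0^2}\lambda\le\frac{b_0}r.$$
The last step uses $b_0\le2rh$. ■

### 5.4 The Upper Bounds

**Proposition 8** *Fix a reward $\phi$, define $h$ by (3), and let $\lambda=4000r^2h$.*

*(i) If $lT(p)=\lambda$ for some $p\le r/D$, there is a sample as in Section 5.1 on which every index of outdegree $d$ has $R_\phi\le(1+7/r)p$.*

*(ii) There is such a sample, with two active features per instance, on which every index of outdegree $d$ has $R_\phi\le2r/D$ and $R_1\le(r+1)/D$.*

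*In both cases the normalized reference index has margin at least $1/(l^3D^2)$.*

**Proof** For (i), take the parameters of Lemma 7 and $N=\lceil lr/p\rceil$. Bound $EG_c$ by 1 on $B_0$, and by Lemma 6 elsewhere. With (3), this gives
$$K R_\phi=\sum_cEG_c\le b_0+5h+\frac{b_0}r+\frac{Kl}N\le b_0\Big(1+\frac7r\Big).$$

For (ii), take $g=1$, $n=0$ and $N=D$. Write $EG_c\le\pi_c+E[G_c(1-A)]$, and shift the opening slot as in Lemma 6. Barring a wrap, the second term contributes only when the closing feature of $x^0(\omega)$ is connected to $c$. At most $d$ classes qualify for each $\omega$. For $R_1$, class $c$ must also be ranked first by that feature alone, because the opening feature helps only its rivals. At most one class then qualifies. Since $\sum_c\pi_c\le d$, and wraps contribute at most $K/N=1$ in total, we get $DR_\phi\le2d+1$ and $DR_1\le d+2$.

In both cases $N\le l^2D$, where for (i) we use $pD\ge r\lambda/l$. The margin bound follows from (2). ■

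**Proof of Theorem 1** The lower bounds are in Proposition 5. For the upper bounds, note that $\mathrm{OPT}_D=1$ on the samples of Proposition 8.

If $lT(r/D)\ge\lambda$, use the first sample. Lemma 3(i) gives $p\le(r/D)(2\lambda/l)^{1/r}$. Otherwise $l<2\lambda$, and we use the second sample. In either case,
$$\rho_\phi\le\frac92\cdot\frac rD\Big(\frac{8000\,r^2h}l\Big)^{1/r}.$$
For $R_k$ we have $h\le rk$. For MRR we have $h\le r+\ln(ld)=O(r\ln l)$. The $r$-th root of a fixed polynomial in $r$ is bounded, so (a) and (b) follow.

For (c), we have $h=r$ and $\lambda=4000r^3$. Lemma 3(iii) gives $p\le p^*\lambda^{7/\sqrt r}$ in the first case, and $r/D\le p^*\lambda^{7/\sqrt r}$ in the second. Hence
$$\rho_{R_1}\le(1+7/r)\,(4000r^3)^{7/\sqrt r}\,p^*.\qquad■$$

## 6. Conclusions

We determined the worst-case price of an outdegree budget. Beyond the proportional factor $d/D$, a cap costs a factor of order $l^{1/(d+1)}$ in accuracy. No change to the update rule, or to the way a class combines its connected features, can avoid this cost. A budget logarithmic in the number of active features reduces it to a constant.

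These results do not conflict with the small losses observed on text. They show that an explanation of those observations must use more about the data than the existence of a slightly denser accurate index. Our examples have very large vocabularies, their constants are not optimized, and the convergence in Theorem 1(c) is slow. The pruning method also assumes that the denser index is given. The exact leading constant for fixed $d$, and the full dependence of the retention on the margin, remain open.

## Appendix A. Binomial Estimates

We use the fact that a binomial distribution with integer mean has that mean as a median and as a mode (Kaas and Buhrman, 1980).

**Proof of Lemma 3** (i) The upper bounds are Markov's inequality and the union bound $T(p)\le\binom Drp^r$. For the lower bound, generate successes at rate $r/D$, and keep each with probability $pD/r$. At least $r$ are generated with probability at least $1/2$. The first $r$ are then all kept with probability $(pD/r)^r$.

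(ii) Given that an $r$-th success occurs, the expected number of later successes is at most $Dp\le r$. Thus $\mu(p)\le2rT(p)$. The other bound follows by taking expectations in $X[X\ge r]\le r\binom Xr$.

(iii) If $q/p\le e$, the first bound holds because $T$ is increasing. Otherwise, (i) gives
$$\frac{T(q)}{T(p)}\ge\frac12\Big(\frac q{ep}\Big)^r\ge\frac{(q/p)^2}{15}.$$

For the second bound, differentiation gives
$$\frac{pT'(p)}{T(p)}=r\,\frac{P(X=r)}{P(X\ge r)}.$$
The right side is nonincreasing in $p$, since $P(X=j)/P(X=r)$ increases with $p$ for $j>r$. At $p=r/D$ the variance is at most $r$. Chebyshev's inequality puts mass at least $3/4$ within $2\sqrt r$ of $r$, a range that contains at most $5\sqrt r$ integers. As $r$ is a mode, $P(X=r)\ge3/(20\sqrt r)$. So $pT'(p)/T(p)\ge\sqrt r/7$ on $(0,r/D]$. Integrating with respect to $\ln p$ finishes the proof. ■

## Appendix B. Arbitrary Scoring Rules

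Inequality (4) used the fact that adding a feature cannot lower a score. A generalized index need not have this property, and its features can signal to the classes through their choice of connections. We make such signals nearly useless by adding noise at a random scale.

Keep the free features of Section 5.1. Independently, draw $L$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$, and then draw independent uniform $\xi_c\in\{0,\dots,L-1\}$ for all classes. In the null distribution $P_0$, the closing entry for each class $c$ is $M-\Sigma_c+\xi_c$. The distribution $P_c$ of instances of class $c$ is the same, except that the closing entry for $c$ is larger by $L$. The true class is again uniform. The reference index scores it at least $M+L$ and every other class less than $M+L$, so it has accuracy 1.

Fix a generalized index of outdegree $d$. Call a class *intact* if no free feature of the instance drops it. This depends only on $\omega$.

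**Lemma 9** *Let $N\ge2^J$ and $\delta=\sqrt{2^K/J}+2^{J+1}/N$. Then*
$$R_1\le\frac{r+E[\text{number of intact classes}]}K+l\delta.$$
*If $g=1$ and $n=0$, the term $r$ can be replaced by 1.*

**Proof** Order the free slots, and let $\sigma_i$ be the set of classes to which the feature in slot $i$ is connected. Let $\mathcal E_{i,c}$ be the event that $i$ is the first free slot to drop $c$, and that $c$ is ranked above every other class outside $\sigma_i$. We claim that
$$|P_c(\mathcal E_{i,c})-P_0(\mathcal E_{i,c})|\le\delta.\tag{6}$$

Condition on the sets of classes held by the free slots. We may assume that slot $i$ holds $c$. Condition also on all free entries except the entry $z$ of slot $i$ for class $c$. Now $\sigma_i$ is a function of $z$. Let $\chi(z)\in\mathbb R^{2^K}$ be the standard basis vector indexed by this set, and extend $\chi$ to the integers with period $N$. The function $\chi$ does not depend on $L$.

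Let $\eta=\xi_c$ under $P_0$, let $\eta=\xi_c+L$ under $P_c$, and put $u=z-\eta$. The features outside slot $i$ are determined by $u$ and by the $\xi_{c'}$ with $c'\ne c$. The scores of classes outside $\sigma_i$ depend only on those features. Given $L$, the other $\xi_{c'}$ are independent of $(z,\eta)$ and have the same law in both experiments. It therefore suffices to bound the total variation distance between the two laws of $(L,u,\sigma_i)$.

In each experiment, replace the law of $(u,z)$, given $L$ and $\eta$, by the following one: $u$ is uniform on $\{1,\dots,N\}$, and $z\equiv u+\eta\pmod N$. Each replacement costs at most $2^J/N$ in total variation, since $0\le\eta<2^J$. Afterwards, the law of $\sigma_i$ given $L$ and $u$ is
$$a_L(u)=\frac1L\sum_{j=0}^{L-1}\chi(u+j)$$
under $P_0$, and it is $a_L(u+L)$ under $P_c$.

We have $a_{2L}(u)=\frac12\big(a_L(u)+a_L(u+L)\big)$. Periodicity and the parallelogram law give
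$$E_u\|a_L(u+L)-a_L(u)\|_2^2=4\big(E_u\|a_L(u)\|_2^2-E_u\|a_{2L}(u)\|_2^2\big).$$
The right side telescopes over the $J$ values of $L$, so its average is at most $4/J$. By Cauchy–Schwarz, the remaining total variation distance is
$$\tfrac12E_{L,u}\|a_L(u+L)-a_L(u)\|_1\le\sqrt{2^K/J}.$$
This proves (6).

If $c$ is ranked first, then either it is intact or some $\mathcal E_{i,c}$ occurs. For fixed $c$, these events are disjoint, and each implies that $c$ has rank at most $r$. Hence
$$\sum_c\sum_iP_0(\mathcal E_{i,c})\le r.$$
Applying (6) and averaging over $c$ gives the first statement. If there is only one free slot, its events are disjoint for different classes, and the double sum is at most 1. ■

**Proof of Theorem 2** Let $h=r$ and $\lambda=4000r^3$. For fixed $K$, we can make $\delta$ arbitrarily small by choosing first $J$ and then $N$.

If $lT(r/D)\ge\lambda$, take the parameters of Lemma 7. That lemma concerns only the free features and their connections, so it still applies. By independence of the free slots, class $c$ is intact with probability at most $\pi_ce^{-m_c}$. The expected number of intact classes is therefore at most $b_0+b_0/r$. Since $r\le b_0/r$, Lemma 9 with $l\delta\le p/r$ gives $R_1\le(1+3/r)p$.

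Otherwise, take $g=1$ and $n=0$. At most $d$ classes are intact, so Lemma 9 with $l\delta\le1/D$ gives $R_1\le(r+1)/D$.

These bounds are at most the accuracy bounds of Proposition 8. The calculations in the proof of Theorem 1 now give the stated estimate. ■
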